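# Limits of Universal Polar Decoding with a Single Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive cancellation decoding of polar codes with one fixed finite metric is considered over a class of binary discrete memoryless channels. The information set may depend on the channel, and frozen bits are uniform. On a channel with positive transition probabilities and nonzero capacity, we show that only the true log-likelihood ratio and its negative achieve the symmetric capacity. For compact classes of very noisy channels with a common output distribution, we find the best rate of a single metric to first order. Over such classes of $k$ channels, its worst-case ratio to the symmetric compound capacity is exactly $\sin^2(\pi/2k)$ in the limit. For general classes, two channels suffice to make the ratio arbitrarily small.

## I. Introduction

A polar code [1] depends on its binary discrete memoryless channel (B-DMC) in two ways: through the information set, and through the likelihood ratios supplied to the successive cancellation decoder (SCD). Hassani, Korada and Urbanke [2] showed that sharing an information set among several channels can cost rate. Alsan [3] isolated the second dependence. In her setting the information set adapts to the channel, but one decoding metric must serve the whole class. She proved that the metric of the worst channel achieves the compound capacity of any one-sided class of symmetric channels. One-sidedness, introduced by Abbe and Zheng [4], requires a unique worst channel $V$ and a mismatched mutual information $I(W,V)\ge I(V)$ for every member $W$.

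This leaves open whether a better metric, or a better analysis, could remove the hypothesis. The achievable rate $I(W,V)$ behind the theorem is not tight in general. Alsan and Telatar [5] even exhibited a metric with which the SCD achieves capacity while the corresponding additive decoder achieves rate zero. Hence limitations of additive decoders do not automatically carry over to the SCD. The following class is a natural test case.

**Example 1.** An antipodal signal $x=\pm1$ arrives at low signal to noise ratio with one of $k$ carrier phases, and each quadrature is quantized to one bit. To first order, the channels are
$$W_j(y_1y_2|x)=\tfrac14\Big(1+\epsilon x\big(y_1\cos\tfrac{j\pi}{k}+y_2\sin\tfrac{j\pi}{k}\big)\Big),\qquad y_1,y_2=\pm1,\quad j=1,\dots,k.$$
We will see that, as $\epsilon\to0$, the best single metric retains the fraction $\sin^2(\pi/2k)$ of the compound capacity. This is one half for two phases and one quarter for three.

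Such a statement needs a converse that holds for all metrics at once. Alsan [6] defines the polar mismatched capacity of a given channel and metric, and gives an expression and bounds for it. For the min-sum decoder with integer labels, Chisnevski, Tal and Shamai [7] bound the rate by the mutual information retained in the decoder's messages. That method shows no loss when the exact value of each message determines the true likelihood ratio, a possibility we cannot exclude for real metrics. For additive decoders, Abbe and Zheng [4] remark that their very noisy geometry suggests that one-sidedness is necessary.

Our tool is a converse that ignores the fine structure of the messages (Proposition 3). From it we derive three results, which to our knowledge are new.

- If $W$ has positive transition probabilities and $I(W)>0$, then every finite metric other than the true one and its negative loses rate (Theorem 1). When the worst channel of a class is of this kind, the decoder of [3] is therefore the only candidate, up to sign.
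- For very noisy classes with a common output distribution, we determine the optimal rate to first order (Theorem 2). One-sidedness up to input relabeling is necessary and sufficient for first-order optimality, and Example 1 is a worst class of size $k$.
- For general classes of symmetric channels, no constant fraction of the compound capacity can be guaranteed (Theorem 3).

Section II fixes the model and recalls the results we use. Section III proves the converse and then the three theorems, and Section IV discusses their scope.

## II. Preliminaries

Channel inputs $X\in\{\pm1\}$ are uniform throughout. For a B-DMC $W$ with finite output alphabet $\mathcal Y$, let $q_W$ be the output distribution and let $\Delta_W(y)=\mathbb E[X|Y=y]$. With $c_0=1/(2\ln2)$, the symmetric capacity in bits satisfies
$$I(W)=c_0\,\mathbb E\big[\Delta_W^2+\tfrac16\Delta_W^4+\cdots\big]\ge c_0\,\mathbb E[\Delta_W^2].\tag{1}$$

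A *metric* is any function $g:\mathcal Y\to\mathbb R$, which the SCD treats as half the log-likelihood ratio. We call a channel $V$ *positive* if all its transition probabilities are positive. Its metric is $g_V=\operatorname{atanh}\Delta_V$. Ties are broken by fair coins. Frozen bits are uniform and known to the decoder, as in the ensemble of [1]. Their values are immaterial when channel and metric are symmetric under the same permutation.

Let $R(W,g)$ be the supremum of the rates at which some information sets give vanishing block error probability as $N=2^n\to\infty$. For a class $\mathcal W$ on a common alphabet, we compare
$$R(\mathcal W)=\sup_g\inf_{W\in\mathcal W}R(W,g)\qquad\text{with}\qquad \mathcal I(\mathcal W)=\inf_{W\in\mathcal W}I(W).$$

The *message* of $(W,g)$ is $M=Xg(Y)$, and we write $\Delta=\tanh M$. Given independent copies $M_1,M_2$, the polar transforms act by
$$\tanh M^-=\Delta_1\Delta_2,\qquad M^+=M_1+M_2 .$$
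For a word $s\in\{+,-\}^n$, the variable $M^s$ is the message of the synthetic channel $W^s$ under the metric computed by the SCD. The genie-aided error probability at this index is $P_e(M^s)$, where $P_e(M)=\mathbb P[M<0]+\frac12\mathbb P[M=0]$. We write $M_n$ and $W_n$ for the processes driven by a uniformly random sign sequence. The symbols $\mathbf P,\mathbf E$ refer to that sequence.

The SCD and its genie-aided version make their first error at the same index. So the block error probability lies between the maximum and the sum of $P_e(M^s)$ over the information set. Define
$$r(M)=\lim_{\theta\downarrow0}\ \limsup_{n\to\infty}\mathbf P[P_e(M_n)\le\theta].$$
Then $R(W,g)\le r(M)$, and $r(M)\le\mathbf E\,r(M_n)$ for each $n$. Fano's inequality and $\mathbf E\,I(W_n)=I(W)$ give $r(M)\le I(W)$. Applying this last bound at all words of length $n$ but one, we get
$$I(W)-r(M)\ \ge\ 2^{-n}\big(I(W^s)-r(M^s)\big),\qquad s\in\{+,-\}^n.\tag{2}$$

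For $J=2^j$, let $W^{[J]}$ be the result of $j$ plus transforms. With $\alpha=\mathbb E[\Delta_W^2]$,
$$I(W^{[J]})\ge c_0\frac{J\alpha}{1+J\alpha}.\tag{3}$$
Indeed, the metric $g=\Delta_W$ yields a message $S$ of $W^{[J]}$ with $\mathbb ES=J\alpha$ and $\mathbb ES^2\le J\alpha+(J\alpha)^2$. By Cauchy–Schwarz, $(\mathbb ES)^2\le\mathbb E[\Delta_{W^{[J]}}^2]\,\mathbb ES^2$, and (1) applies.

The next proposition is the coding theorem of [3], [6], combined with the sign symmetry observed for binary symmetric channels in [5, Example 3]. With the plus sign and $g=g_V$, its right side is $I(W,V)$. For completeness, the Appendix proves it in the form used here.

**Proposition 1.** For every B-DMC $W$ and metric $g$,
$$R(W,g)=R(W,-g)\ge\max_\pm\mathbb E\log_2(1\pm\tanh M).$$

We also use the zone theorem of Jiang and Polyanskii [8], in the formulation of [9].

**Proposition 2 [8], [9].** For unit vectors $v_1,\dots,v_k$ in a real Hilbert space, there is a unit vector $v$ with $|\langle v_j,v\rangle|\ge\sin(\pi/2k)$ for all $j$.

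## III. Results

We first show that a nearly symmetric message supports almost no rate. Let
$$\kappa(M,G)=\sup_t|\mathbb P[M\le t]-\mathbb P[G\le t]|$$
be the Kolmogorov distance, and put
$$d(M)=\kappa(M,-M),\qquad Q(M)=\sup_{0<t<1}\mathbb P\big[t<|\Delta|\le\sqrt t\,\big].$$
For $A\subset(0,1)$ let $\sigma(A)=\mathbb P[\Delta\in A]-\mathbb P[-\Delta\in A]$, and let $F(t)=\sigma((t,1))$. Then $d(M)=\sup_{t\ge0}|F(t)|$ and $P_e(M)=(1-F(0))/2$. Below, $M$ always takes finitely many values, while $G$ may be any real random variable.

**Lemma 1.** We have $\kappa(M^\pm,G^\pm)\le2\kappa(M,G)$. Moreover,
$$d(M^+)\le2d(M),\qquad d(M^-)\le d(M)\min\{1,\ d(M)+2Q(M)\}.$$

*Proof.* With one argument fixed, either transform is a monotone function of the other. Replacing the arguments one at a time gives the first claim. The second follows because $(-M)^+=-M^+$.

The function $F$ belonging to $M^-$ is $F^-(t)=(\sigma\otimes\sigma)\{ab>t\}=\int F(t/a)\,\sigma(da)$, so $|F^-|\le d(M)$. Also $F^-(0)=F(0)^2$. For $0<t<1$, split the region $\{ab>t\}$ according to which coordinate, if any, is at most $\sqrt t$. This gives
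$$F^-(t)=F(\sqrt t)^2+2\int_{(t,\sqrt t]}F(t/a)\,\sigma(da),$$
whose absolute value is at most $d(M)^2+2d(M)Q(M)$. ∎

Thus a small asymmetry contracts unless $Q$ is large. When $Q$ is large, we will show that a different obstruction appears: messages of either sign that are much larger than typical ones are not too unlikely. The following definition records this.

**Definition 1.** A *$(\Lambda,\zeta,m)$-lift* of $M$ consists of an event $\mathcal E$ and random variables $\Delta[+],\Delta[-]$, defined jointly with $\Delta$, together with a function $\rho\ge0$. We require $\mathbb P[\mathcal E^c]\le\zeta$ and $\mathbb E\rho(\Delta)^3\le m$, and for both signs $\tau$,
$$\tau\Delta[\tau]\ge\Lambda|\Delta|\ \text{ on }\mathcal E,\qquad \mathbb P[\mathcal E,\ \Delta[\tau]=x]\le\rho(x)\,\mathbb P[\Delta=x]\ \text{ for all }x.$$

The smallest admissible $\rho$ has $\mathbb E\rho\le2$, and we assume this bound. Taking $\tau=-$ and applying Hölder's inequality gives $1-\zeta\le m^{1/3}\mathbb P[\Delta\le0]^{2/3}$. So a lift with $\zeta\le1/2$ forces
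$$P_e(M)\ge\frac1{6\sqrt m}.\tag{4}$$

**Lemma 2.** Suppose $M$ has a $(\Lambda,\zeta,m)$-lift with $\Lambda\ge2$. Then

- (a) $M^-$ has a $\big(\Lambda,\ \zeta^2,\ (\frac14+2\zeta)m+17\sqrt m\big)$-lift;
- (b) $M^-$ has a $(\Lambda^2,2\zeta,m^2)$-lift;
- (c) $M^+$ has a $(\Lambda/4,2\zeta,2m)$-lift.

*Proof.* Take two independent copies of the lift. In each case we modify the pair $(\Delta_1,\Delta_2)$ on a suitable event. We then bound the density of the modified pair, restricted to that event, relative to the law of the original pair. Applying the transform replaces this bound by a conditional expectation, which cannot increase its third moment.

(a) On $\mathcal E_1\cup\mathcal E_2$, choose a copy whose event holds, using a fair coin if both do. If copy 1 is chosen, replace $\Delta_1$ by $\Delta_1[\tau\operatorname{sgn}\Delta_2]$, with $\operatorname{sgn}0=+$. Proceed symmetrically for copy 2. Then $\tau$ times the new product is at least $\Lambda|\Delta_1\Delta_2|$. The density is at most
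$$\rho(x_1)\psi(x_2)+\rho(x_2)\psi(x_1),\qquad\psi(x)=\tfrac12+\tfrac12\mathbb P[\mathcal E^c|\Delta=x].$$
By convexity, $\mathbb E\psi^3\le\frac18+\frac78\zeta$. By Cauchy–Schwarz, $\mathbb E\rho^2\le\sqrt{2m}$. Since $\psi\le1$, the third moment is at most
$$2m\,\mathbb E\psi^3+6\,\mathbb E\rho^2\,\mathbb E\rho\le(\tfrac14+2\zeta)m+17\sqrt m .$$

(b) On $\mathcal E_1\cap\mathcal E_2$, use $(\Delta_1[\tau],\Delta_2[+])$. The density is at most $\rho(x_1)\rho(x_2)$.

(c) On $\mathcal E_1\cap\mathcal E_2$, replace the copy $\Delta_i$ of larger modulus $u$ by $\Delta_i[\tau]$, choosing copy 1 in a tie. Before the change, $|\tanh M^+|\le2u$. After it, monotonicity gives
$$\tau\tanh M^+\ge\frac{\Lambda u-u}{1-\Lambda u^2}\ge\frac\Lambda4\cdot2u .$$
The modified pair has $|x_1|\ge|x_2|$ if copy 1 was replaced, and $|x_1|<|x_2|$ otherwise. Hence the density is at most $\max\{\rho(x_1),\rho(x_2)\}$, whose third moment is at most $2m$. ∎

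Fix $\bar m=2\cdot10^5$. When $\zeta\le1/48$ and $m\ge\bar m$, the last parameter in (a) is at most $m/3$. This gain outweighs the factor 2 in (c), so that a sufficiently good lift persists with high probability.

**Lemma 3.** For every $\epsilon>0$ there are $\Lambda_*,\zeta_*,\theta>0$ with the following property. If $M$ has a $(\Lambda_*,\zeta_*,\bar m)$-lift, then $\mathbf P[P_e(M_n)\le\theta]\le\epsilon$ for all $n$.

*Proof.* Start with $m_0=\bar m$ and update as follows.

- At a plus step, use (c) and set $m_{n+1}=2m_n$.
- At a minus step with $m_n>\bar m$, use (a) and set $m_{n+1}=m_n/3$.
- At any other minus step, use (b) and set $m_{n+1}=\bar m^2$.

The sequence $m_n$ depends only on the signs. The updates give valid lifts as long as $\Lambda\ge2$ and $\zeta\le1/48$. Since $(2^{1/4}+3^{-1/4})/2<0.98$,
$$\mathbf E\,m_{n+1}^{1/4}\le0.98\,\mathbf E\,m_n^{1/4}+\bar m^{1/2},\qquad\text{so}\qquad\sup_n\mathbf E\,m_n^{1/4}<\infty.\tag{5}$$

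Let $a_n,b_n,P_n$ count the uses of (a), (b), (c) in the first $n$ steps. Always $m_n\ge\bar m/3$, so a use of (b) multiplies $m_n$ by at most $3\bar m$. Therefore
$$\tfrac13\le m_n/\bar m\le2^{P_n}3^{-(n-P_n)}(9\bar m)^{b_n}.$$
As $P_n/n\to1/2$, we get $\liminf b_n/n>0$ almost surely. The first minus step after a use of (b) uses (a), so $a_n\ge b_n-1$. Choose $L$ such that $\sum_n2^{1-b_n}\le L$ with probability at least $1-\epsilon/2$.

Suppose a quantity $x_n$ is doubled at $c_n$ of the first $n$ steps and lowered by at most 1 at the others. By induction,
$$2^{-c_n}x_n\ge x_0-\sum_{i<n}2^{-c_i}.\tag{6}$$
This applies to $\log_4\Lambda$ with $c_n=b_n$, and to $\log_2(1/\zeta)$ with $c_n=a_n$. Start both at $L+6$. With probability at least $1-\epsilon/2$, both stay at least 6 forever, and all updates are valid. The lemma follows from (4), (5) and Markov's inequality. ∎

Call $M$ *crowded* if $d(M)\le1/200$ and $Q(M)\ge1/20$.

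**Lemma 4.** For all $\Lambda_*,\zeta_*>0$ there is a word $s_*$ such that $M^{s_*}$ has a $(\Lambda_*,\zeta_*,\bar m)$-lift whenever $M$ is crowded.

*Proof.* Choose a window $(t,\sqrt t]$ attaining $Q(M)$, and let $u$ be a median of $|\Delta|$ conditioned on this window. Then $u^2\le t<u$. Each of the intervals $(t,u]$ and $[u,\sqrt t]$ contains $|\Delta|$ with probability at least $1/40$, and its $\sigma$-measure is at most $1/100$ in absolute value. So $\Delta$ falls in each of the four sets $\pm(u^2,u]$, $\pm[u,1)$ with probability at least $1/200$.

Put $v=u/(1+u^2)$ and $c=200^{-2}$. If $\Delta_1$ and $-\Delta_2$ lie in $(u^2,u]$, then
$$|\tanh M^+|\le\frac{u-u^2}{1-u^3}\le v.$$
If $\tau\Delta_1,\tau\Delta_2\ge u$, then $\tau\tanh M^+\ge2v$. Each of these events has probability at least $c$. Take $\mathcal E=\{|\tanh M^+|\le v\}$, and let $\Delta[\tau]$ be an independent sample of $\tanh M^+$ conditioned on $\tau\tanh M^+\ge2v$. This is a $(2,1-c,c^{-3})$-lift of $M^+$.

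Repeated use of (a) makes $\zeta$ as small as desired and brings $m$ down to at most $\bar m$, without changing $\Lambda$. One use of (b) then squares $\Lambda$. Alternate these operations until $\Lambda\ge\Lambda_*$, and finish with uses of (a). The number of steps does not depend on $M$. ∎

**Lemma 5.** For every $\epsilon>0$ there is $\delta>0$ such that $d(M)\le\delta$ implies $r(M)\le3\epsilon$.

*Proof.* Take $\Lambda_*,\zeta_*$ and $\theta<1/4$ from Lemma 3, and the word $s_*$, of length $\ell$, from Lemma 4. Let $T\le\infty$ be the first time at which $s_*$ has just been completed starting from a crowded $M_n$. This is a stopping time, so Lemma 3 gives
$$\mathbf P[T\le n,\ P_e(M_n)\le\theta]\le\epsilon\qquad\text{for all }n.$$

We discard two further events. First, select crowded times greedily, at least $\ell$ apart. Each is followed by $s_*$ with conditional probability $2^{-\ell}$. So more than $\ell b$ crowded times precede $T$ with probability at most $(1-2^{-\ell})^b$. Fix $b$ making this at most $\epsilon$.

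Second, let $\Pi_n$ be the product of a factor 2 for each plus step and $1/8$ for each minus step up to time $n$. Then $\sqrt{\Pi_n}$ is a supermartingale, so $\mathbf P[\sup_n\Pi_n>\epsilon^{-2}]\le\epsilon$.

Set $\delta=\epsilon^28^{-\ell b}/200$. By Lemma 1, a plus step at most doubles $d$, and a minus step never increases it. If $d\le1/200$ and the message is not crowded, a minus step divides $d$ by at least 8. Outside the two discarded events, induction therefore gives
$$d(M_n)\le\delta\,8^{\ell b}\,\Pi_n\le1/200\qquad\text{for all }n\le T.$$
At these times $P_e(M_n)>1/4$. Hence $\mathbf P[P_e(M_n)\le\theta]\le3\epsilon$ for every $n$. ∎

We can now state the converse.

**Proposition 3.** There is a nondecreasing function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that
$$r(M)\le I(W')+\omega\big(\kappa(M,G)\big)$$
for every finitely valued $M$ and every message $G$ of a binary input channel $W'$ with finite or real output. For symmetric $G$ one may take $I(W')=0$.

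*Proof.* Fix $\epsilon>0$, take $\delta$ from Lemma 5, and let $0<\eta\le1/2$. We first polarize $W'$ in bounded time, arguing as in [10]. By Mrs. Gerber's lemma [11], the martingale $I(W'_n)$ moves by at least some $c(\eta)>0$ whenever it lies in $(\eta,1-\eta)$. Its expected squared increments sum to at most 1. So there is $n\le n_0=\lceil1/(\eta c(\eta)^2)\rceil$ with $\mathbf P[\eta<I(W'_n)<1-\eta]\le\eta$. By Markov's inequality,
$$\mathbf P[I(W'_n)>\eta]\le I(W')+3\eta .$$

For a message $G=Xg'(Y')$ and $t\ge0$,
$$\mathbb P[G>t]-\mathbb P[G<-t]=\mathbb E\big[\Delta_{W'}\operatorname{sgn}(g')\mathbf 1\{|g'|>t\}\big].$$
Thus $d(G)\le\sqrt{I(W')/c_0}$ by (1). For each word $s$ of length $n$ with $I(W'^s)\le\eta$, Lemma 1 now gives
$$d(M^s)\le\sqrt{\eta/c_0}+2^{n_0+1}\kappa(M,G).$$
Choose $\eta\le\epsilon$ so that the first term is at most $\delta/2$. Once $\kappa(M,G)\le2^{-n_0-2}\delta$, Lemma 5 applies at all these words, and
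$$r(M)\le\mathbf E\,r(M_n)\le I(W')+6\epsilon.$$
The threshold on $\kappa$ depends only on $\epsilon$, which proves the inequality. Finally, a symmetric $G$ has the law of $XG$ with $X$ independent of $G$, so it is a message of a useless channel. ∎

**Corollary 1.** Let $M$ be a nonconstant message of $W$ with $|M|\le L\sqrt{\operatorname{Var}M}$. For every power of two $J$,
$$r(M)\le I(W)-\frac{I(W^{[J]})}J+c_0\frac{(\mathbb EM)^2}{\operatorname{Var}M}+\frac{\omega(2L/\sqrt J)}J.$$

*Proof.* By the Berry–Esseen theorem, a sum of $J$ copies of $M$ is within distance $2L/\sqrt J$ of the Gaussian with the same mean and variance. That Gaussian is a message of a binary input Gaussian channel of capacity at most $c_0J(\mathbb EM)^2/\operatorname{Var}M$. Apply Proposition 3 and (2). ∎

To obtain a converse at every noise level, we look for a word at which the true channel is useful but the message is nearly symmetric.

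**Lemma 6.** Let $W$ be positive with $I(W)>0$, and put $a=\Delta_W$ and $\mathcal Y_0=\{y:a(y)\ne0\}$. For every $\gamma>0$ there is $\delta>0$ such that $r(M)\le I(W)-\delta$ whenever $b=\tanh g$ satisfies one of the following:

- (i) $b$ has a zero in $\mathcal Y_0$;
- (ii) $b$ has no zero in $\mathcal Y_0$, and $f=\ln(b^2/a^2)$ has oscillation $\Omega=\max_{\mathcal Y_0}f-\min_{\mathcal Y_0}f\ge\gamma$.

*Proof.* Write $q=q_W$, $\alpha=\sum_yq(y)a(y)^2$ and $\xi=qa^2/\alpha$. Then $\xi$ is a distribution on $\mathcal Y_0$. Let $\xi_{\min}$ be its smallest mass. Since $\max a^2<1$, we can fix $t>0$ such that
$$t\le\xi_{\min}/2,\qquad D:=2t^2/\xi_{\min}\le t\gamma/4,\qquad D<-\ln\max a^2.\tag{7}$$

Let $K$ be a large power of two, and let $J$ be the power of two with $4\le J\alpha^K<8$. Let $s$ consist of $\log_2K$ minus signs followed by $\log_2J$ plus signs. For $\mathbf y\in\mathcal Y^K$, put $A(\mathbf y)=\prod_la(y_l)$ and $B(\mathbf y)=\prod_lb(y_l)$. Then
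$$M^s=\sum_{i=1}^JX_i\operatorname{atanh}B(\mathbf Y_i),$$
where the pairs $(X_i,\mathbf Y_i)$ are independent, $\mathbf Y_i\sim q^K$, and $\mathbb E[X_i|\mathbf Y_i]=A(\mathbf Y_i)$. Since $\mathbb EA^2=\alpha^K$, inequality (3) gives $I(W^s)\ge4c_0/5$.

We show that $M^s$ is within distance $o(1)$ of a symmetric variable. Here and below, limits are taken as $K\to\infty$ and are uniform in $g$. The lemma then follows from Proposition 3 and (2), used with one sufficiently large $K$.

*Step 1: the terms that carry the information.* Let $\mathcal T\subset\mathcal Y_0^K$ consist of the sequences whose type $p$ has $\|p-\xi\|_1\le t/2$. Such types satisfy $p\ge\frac78\xi$. Replace $X_i$ by an independent fair sign whenever $\mathbf Y_i\notin\mathcal T$. Bounding relative entropy by $\chi^2$ divergence term by term, the relative entropy of the original law from the modified one is at most
$$J\,\mathbb E[A^2;\mathcal T^c]=J\alpha^K\xi^K(\mathcal T^c)\to0 .$$
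By Pinsker's inequality, we may work with the modified law.

Write the sum as $S+S'$, where $S'$ collects the terms with $\mathbf Y_i\in\mathcal T$. Then $S$ is symmetric. In case (i), $B$ vanishes on $\mathcal T$, so $S'=0$ and we are done. In case (ii), put $v=J\,\mathbb E[\operatorname{atanh}^2B;\mathcal T]$. We have $\operatorname{Var}S'\le v$, and $(\mathbb ES')^2\le J\alpha^Kv$ by Cauchy–Schwarz. Hence
$$\mathbb E S'^2\le9v.\tag{8}$$

*Step 2: other terms that outweigh them.* Form $\xi'$ from $\xi$ by moving mass $t$ from a minimizer of $f$ to a maximizer. Its relative entropy from $\xi$ is at most $D$. Let $\mathcal T'\subset\mathcal Y_0^K$ be the class of a type $p'=\xi'+O(1/K)$. For large $K$, it is disjoint from $\mathcal T$, we have $p'\le\frac74\xi$, and
$$\xi^K(\mathcal T')\ge e^{-K(D+o(1))}.$$
By (7), the expected number of terms in $\mathcal T'$ satisfies
$$\nu=Jq^K(\mathcal T')\ge4\,\xi^K(\mathcal T')\,(\max a^2)^{-K}\to\infty.$$

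On $\mathcal T'$, the modulus $|B|$ has a constant value $B'$. A sequence in $\mathcal Y_0^K$ of type $p$ satisfies $q^KB^2=\alpha^K\xi^Ke^{K\sum pf}$. On $\mathcal T$ we have $\sum(p-\xi)f\le t\Omega/4$, whereas $\sum(p'-\xi)f\ge(t-o(1))\Omega$. Using $D\le t\Omega/4$, we obtain
$$\frac{J\,\mathbb E[B^2;\mathcal T]}{\nu B'^2}\le e^{-K\Omega(t/2-o(1))}\to0.\tag{9}$$

To pass from $B$ to $\operatorname{atanh}B$, let $\phi(x)=\operatorname{atanh}(x)/x=\sum_{i\ge0}x^{2i}/(2i+1)$. This function increases on $(0,1)$, and pairing consecutive terms shows $\phi(x)\le2\phi(x^2)$. On $\mathcal T$ we have $p'\le2p$, hence $B^2\le B'$ and $\phi(|B|)\le2\phi(B')$. With $\beta=\operatorname{atanh}B'$, it follows from (9) that $v/(\nu\beta^2)\to0$.

*Step 3: comparison.* With probability tending to 1, at least $\nu/2$ terms lie in $\mathcal T'$. Given all the $\mathbf Y_i$ and the other signs, these terms form a simple random walk with step $\beta$. The bound on the central binomial coefficient gives, for any $L>0$,
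$$\sup_x\mathbb P[|S-x|\le L]\le O\Big(\frac{1+L/\beta}{\sqrt\nu}\Big)+o(1).$$
Take $L=(v\nu\beta^2)^{1/4}$. Then both $v/L^2$ and $L/(\beta\sqrt\nu)$ tend to zero. By (8),
$$\kappa(S+S',S)\le\mathbb P[|S'|>L]+\sup_x\mathbb P[|S-x|\le L]\to0 .\qquad∎$$

We now come to the main results.

**Theorem 1.** Let $W$ be a positive B-DMC with $I(W)>0$. Then $R(W,g)=I(W)$ if and only if $g=g_W$ or $g=-g_W$. More strongly, if $R(W,g_n)\to I(W)$, then $\min_\pm\max_y|g_n(y)\pm g_W(y)|\to0$.

*Proof.* The metrics $\pm g_W$ achieve $I(W)$ by Proposition 1. Suppose $R(W,g_n)\to I(W)$. By (2), the corresponding values of $r(M^{++})$ tend to $I(W^{++})$.

The channel $W^{++}$ is positive. At its outputs, the moduli of the decoder's metric and of the true metric are
$$u_n=\Big|\sum_{i=1}^4\tau_ig_n(y_i)\Big|,\qquad u=\Big|\sum_{i=1}^4\tau_ig_W(y_i)\Big|,$$
where all choices of letters $y_i$ and signs $\tau_i$ occur, up to a global sign. Apply Lemma 6 to $W^{++}$ for each $\gamma>0$. At outputs with $u\ne0$, the ratios $\tanh u_n/\tanh u$ are eventually nonzero, and the quotient of any two of them tends to 1.

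Fix $y_0$ with $g_W(y_0)\ne0$, and compare the outputs giving $4g(y_0)$ and $2g(y_0)$. The function
$$\frac{\tanh4x}{\tanh2x}=\frac2{1+\tanh^22x}$$
is strictly decreasing in $|x|$, so $|g_n(y_0)|\to|g_W(y_0)|$. Thus one of the ratios tends to 1, and therefore all do. In other words, $u_n\to u$ whenever $u\ne0$.

Change the sign of $g_n$ if needed, so that $g_n(y_0)\to g_W(y_0)$. Given $y$, choose $j\in\{1,3\}$ such that both numbers $jg_W(y_0)\pm g_W(y)$ are nonzero. Each is a signed sum of four metric values. Subtracting the squares gives
$$4j\,g_n(y_0)g_n(y)\to4j\,g_W(y_0)g_W(y),$$
so $g_n(y)\to g_W(y)$. ∎

**Corollary 2.** Suppose $\mathcal I(\mathcal W)>0$ is attained by a positive channel $V\in\mathcal W$. Then no metric other than $\pm g_V$ achieves $\mathcal I(\mathcal W)$ over the class. If it is also attained by a positive $V'\in\mathcal W$ with $g_{V'}\ne\pm g_V$, then $R(\mathcal W)<\mathcal I(\mathcal W)$.

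*Proof.* Apply Theorem 1 to $V$. In the second case, a sequence of metrics approaching $\mathcal I(\mathcal W)$ would approach both $\{\pm g_V\}$ and $\{\pm g_{V'}\}$, which is impossible. ∎

The loss can be computed exactly in the very noisy regime of [4]. Fix a strictly positive distribution $q$ on $\mathcal Y$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(q)$. Let $\mathcal S$ be a nonempty compact set of nonzero functions of $q$-mean zero. For small $\epsilon$, define
$$\mathcal W_\epsilon=\big\{W(y|x)=q(y)(1+\epsilon xw(y)):\ w\in\mathcal S\big\}.$$
In this regime, one-sidedness means that some $w_0\in\mathcal S$ has $\langle w,w_0\rangle\ge\|w_0\|^2$ for all $w\in\mathcal S$ [4, Definition 3]. Exchanging the two inputs of a channel replaces $w$ by $-w$.

**Theorem 2.** For every such $q$ and $\mathcal S$,
$$\lim_{\epsilon\to0}\frac{R(\mathcal W_\epsilon)}{\mathcal I(\mathcal W_\epsilon)}=\Gamma(\mathcal S):=\frac{\max_{\|g\|=1}\min_{w\in\mathcal S}\langle w,g\rangle^2}{\min_{w\in\mathcal S}\|w\|^2}.$$
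Moreover:

- (a) $\Gamma(\mathcal S)=1$ if and only if $\mathcal S$ becomes one-sided after exchanging the inputs of some of its channels.
- (b) If $|\mathcal S|=k$, then $\Gamma(\mathcal S)\ge\sin^2(\pi/2k)$. Equality holds for the symmetric channels of Example 1.

*Proof.* By (1), $I(W)=c_0\epsilon^2\|w\|^2+O(\epsilon^4)$ uniformly on $\mathcal S$. Let $\mu^2$ be the numerator of $\Gamma(\mathcal S)$, with $\mu\ge0$, and let $g_0$ attain it.

For the lower bound, use $g=\epsilon\mu g_0$. Since $\ln(1+\tanh x)=x-\ln\cosh x\ge x-x^2/2$, Proposition 1 gives
$$R(W,g)\ge c_0\big(2|\mathbb EM|-\mathbb EM^2\big)=c_0\epsilon^2\big(2\mu|\langle w,g_0\rangle|-\mu^2\big)\ge c_0\epsilon^2\mu^2 .$$

For the upper bound, the zero metric has rate zero, so let $g\ne0$ be arbitrary. Then
$$\mathbb EM=\epsilon\langle w,g\rangle,\qquad\operatorname{Var}M=\|g\|^2(1-O(\epsilon^2)),\qquad|M|\le\|g\|/\sqrt{\min q}.$$
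Fix $\theta>0$, and choose a power of two $J$ with $\theta\le J\epsilon^2<2\theta$. By (3), $I(W)-I(W^{[J]})/J\le O(\theta\epsilon^2)+O(\epsilon^4)$. Corollary 1 yields
$$\frac{R(W,g)}{\epsilon^2}\le c_0\frac{\langle w,g\rangle^2}{\|g\|^2}+O(\theta)+O(\epsilon^2)+\frac{\omega(O(\epsilon/\sqrt\theta))}\theta,$$
with constants depending only on $q$ and $\mathcal S$. Minimize over $w$ and take the supremum over $g$. Letting $\epsilon\to0$ and then $\theta\to0$ proves the limit.

For (a), let $w_0\in\mathcal S$ have minimal norm. If $\Gamma(\mathcal S)=1$, equality in Cauchy–Schwarz forces $g_0=\pm w_0/\|w_0\|$. Hence $|\langle w,w_0\rangle|\ge\|w_0\|^2$ for all $w\in\mathcal S$, which is one-sidedness up to signs. Conversely, any $w_0\in\mathcal S$ satisfying these inequalities has minimal norm, and $g=w_0/\|w_0\|$ gives $\Gamma(\mathcal S)=1$.

The inequality in (b) is Proposition 2 applied to the vectors $w/\|w\|$. In Example 1, the directions are unit vectors spanning $k$ equally spaced lines in a plane. The projection of a unit vector $g$ on this plane has norm at most 1. If it is nonzero, it lies within angle $\pi/2k$ of the perpendicular to one of the lines. So $\mu\le\sin(\pi/2k)$. ∎

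Without a common output distribution, the guarantee in (b) fails already for $k=2$. Large losses are also possible at high capacity.

**Theorem 3.**

- (a) There are classes $\mathcal W_C$ of two symmetric channels, each with four outputs and capacity $C$, such that $R(\mathcal W_C)/C\to0$ as $C\to0$.
- (b) There are classes $\mathcal W^{(k)}$ of $k$ symmetric channels, each of capacity 1, such that $R(\mathcal W^{(k)})\to0$ as $k\to\infty$.

*Proof.* (a) Let $\mathcal Y=\{\pm1,\pm2\}$. The channel $W_1$ outputs $x$ with probability $C$, and otherwise a uniform element of $\{\pm2\}$. The channel $W_2$ outputs $2x$ with probability $C$, and otherwise a uniform element of $\{\pm1\}$. Both are erasure channels of capacity $C$.

Given $g\ne0$, we may assume by exchanging the roles of the channels that $h=\max|g|$ is attained on $\{\pm2\}$. Under $W_1$, we have $|\mathbb EM|\le Ch$ and $\mathbb EM^2\ge(1-C)h^2/2$. So $\operatorname{Var}M\ge h^2/4$ for $C\le1/4$. Fix $\theta>0$, and choose a power of two $J$ with $\theta\le JC<2\theta$. Since $I(W_1^{[J]})=1-(1-C)^J\ge JC-(JC)^2/2$, Corollary 1 gives
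$$R(W_1,g)/C\le\theta+4c_0C+\omega\big(4\sqrt{C/\theta}\big)/\theta .$$
Let $C\to0$ and then $\theta\to0$.

(b) Let $\mathcal Y=\{\pm1\}^k$. The channel $W_j$ places $x$ in coordinate $j$ and independent fair signs elsewhere. Its joint law $\mathbb P_j$ has density $1+xy_j$ with respect to the uniform law $\mathbb P_0$ on pairs $(x,y)$. Under $\mathbb P_0$, every message is symmetric. The functions $xy_j$ are orthonormal, so Bessel's inequality gives $\sum_j(\mathbb P_j[A]-\mathbb P_0[A])^2\le1$ for every event $A$.

Fix $g$, and put $L=\lceil k^{1/3}\rceil$. For $1\le i\le L$, let $A_i$ be the smallest event of the form $\{M\le t\}$ with $\mathbb P_0[A_i]\ge i/L$. Summing Bessel's inequality over $i$, we find $j$ with $|\mathbb P_j[A_i]-\mathbb P_0[A_i]|\le\sqrt{L/k}$ for all $i$. Every event $\{M\le t\}$ differs from some $A_i$, or from the empty set, by $\mathbb P_0$-measure at most $1/L$. So the message of $W_j$ is within distance $\sqrt{L/k}+1/L\le3k^{-1/3}$ of a symmetric variable. Proposition 3 gives $R(W_j,g)\le\omega(3k^{-1/3})$. ∎

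## IV. Discussions

The hypothesis of [3, Theorem 2] can be relaxed by letting each channel relabel its inputs. Theorem 2 shows that, to first order in the very noisy regime, no further relaxation is possible. At a fixed noise level, Corollary 2 shows that the likelihood ratios of positive worst channels must agree, up to inversion. We do not obtain a full characterization of the achievable classes at fixed noise.

Theorem 1 is also informative for a single channel. On a binary symmetric channel with crossover probability in $(0,1/2)$, assuming a different crossover probability in that interval does not change the maximum likelihood decoder. It strictly reduces the rate of the SCD, whatever information set is chosen.

Our converses show that the block error probability does not vanish above the stated rates. They give no useful numerical estimate of $\omega$, or of the gap in Theorem 1. They concern one SCD with a fixed finite metric, and do not restrict receivers that estimate the channel or run several metrics in parallel.

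## Appendix

*Proof of Proposition 1.* Since $(-M)^-=M^-$ and $(-M)^+=-M^+$, negating $g$ affects only the all-plus index. Hence $R(W,g)=R(W,-g)$, and it suffices to treat the plus sign. Write $\Delta_n=\tanh M_n$ along the polarization process.

*Step 1.* As in [3], the process $H_n=1-\mathbb E\log_2(1+\Delta_n)=\mathbb E\log_2(1+e^{-2M_n})$ is a nonnegative martingale. So the event $\mathcal G=\{H_\infty<1\}$ has probability at least $1-H_0$.

If $k\ge0$ minus steps follow time $n$, Jensen's inequality gives $1-H_{n+k}\le\log_2(1+(\mathbb E\Delta_n)^{2^k})$. Suppose $|\mathbb E\Delta_n|\le1-\eta$ infinitely often. By the conditional Borel–Cantelli lemma, for each $k$, infinitely many such times are almost surely followed by $k$ minus steps. This forces $H_\infty\ge1$. The case $k=0$ shows that $\mathbb E\Delta_n>0$ eventually on $\mathcal G$. Thus, almost surely on $\mathcal G$, we have $\mathbb E\Delta_n\to1$, and eventually $\mathbb E\max(-M_n,0)\le H_n\le1$.

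*Step 2.* For $0<\lambda\le2$, the minus transform satisfies
$$e^{-\lambda M^-}\le e^{-\lambda M_1}+e^{-\lambda M_2},\qquad\text{and hence}\qquad M^-\ge\min(M_1,M_2)-1.\tag{10}$$
Let $Z(M,\lambda)=\mathbb E\min(1,e^{-\lambda M})$. Then $Z(M^-,\lambda)\le2Z(M,\lambda)$ and $Z(M,\lambda/2)^2\le Z(M,\lambda)$. The integrand is $\lambda$-Lipschitz, so replacing both summands by their positive parts gives
$$Z(M^+,\lambda)\le Z(M,\lambda)^2+2\lambda\,\mathbb E\max(-M,0).$$

Fix a small $\eta$. Choose $n_0$ such that on $\mathcal G$, except with probability $\eta$, we have $Z(M_{n_0},\eta)\le\eta$ and $H_n\le1$ for all $n\ge n_0$. Mark every twentieth step after $n_0$. Start from $\lambda_{n_0}=\eta$, and halve $\lambda_n$ at each unmarked plus step. As long as $Z_n=Z(M_n,\lambda_n)\le2^{-100}$, we have
$$Z_{n+1}\le e_nZ_n+2\lambda_n,$$
where $e_n=2^{-100}$ at marked plus steps and $e_n=2$ otherwise.

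Almost surely, $\lambda_n=2^{-(0.475+o(1))n}$ and $\prod_{n_0\le i<n}e_i=2^{-(1.525+o(1))n}$. So the solution of this linear recursion, started at $\eta$, is at most $2^{-(0.475+o(1))n}$. Its supremum is $\eta$ times a finite random variable whose law depends on neither $\eta$ nor $n_0$. It therefore stays below $2^{-100}$ with probability tending to 1 as $\eta\to0$. Since $\mathbb P[M_n<1/\lambda_n]\le3Z_n$, we conclude that almost surely on $\mathcal G$, for all large $n$,
$$\mathbb P[M_n<A]\le2^{-0.4n},\qquad|M_n|\le B,\qquad\text{where }A=2^{0.47n},\ B=2^{0.51n}.$$
The second bound holds because only plus steps increase $\max|M_n|$, each by a factor of at most 2.

*Step 3.* Take $k=\lfloor0.3n\rfloor$ further steps. For large $n$, the number $P$ of plus steps among them is at least $0.14n$. Let $M_{n,i}$ be the $2^k$ independent copies of $M_n$ involved. Induction with (10) gives
$$M_{n+k}\ge2^P(A-k)-\sum_i\max(A-M_{n,i},0).$$
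Therefore
$$\mathbb Ee^{-M_{n+k}/B}\le e^{-2^P(A-k)/B}\big(1+e^22^{-0.4n}\big)^{2^k}\to0 .$$

Stop at the first time at which $\mathbb Ee^{-\lambda M_n}<\eta$ for some $\lambda\in(0,1]$, and fix that $\lambda$. This time is almost surely finite on $\mathcal G$. The quantity $\mathbb Ee^{-\lambda M_n}$ bounds $P_e(M_n)$, is squared by a plus step, and is at most doubled by a minus step, as in [12]. Apply (6) to its negative binary logarithm. With conditional probability tending to 1 as $\eta\to0$, we get $P_e(M_n)\le2^{-2^{n/3}}$ for all large $n$. By the union bound, every rate below $\mathbf P[\mathcal G]$ is achievable, and $\mathbf P[\mathcal G]\ge1-H_0$. ∎
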